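# Sharp Dwell-Time Bounds for Projected Consensus Over Switching Strongly Connected Aperiodic Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter asks how long each topology must last for the projected consensus algorithm to converge on a switching network of $m$ agents. We assume that: 1) the closed convex constraint sets have a common point; 2) every communication graph is strongly connected and aperiodic; and 3) the weights of each agent sum to one, and the nonzero weights are bounded away from zero. Self-loops are not required. For $m\ge7$, we prove that a dwell time of $\lfloor m^2/8\rfloor+1$ guarantees convergence. Counterexamples show that this value is optimal when $m\equiv1\pmod 4$ and within two of optimal otherwise. For undirected graphs and $m\ge3$, the optimal dwell time is exactly $2\lfloor m/3\rfloor$, which for $m\ge12$ is larger than what unconstrained consensus needs.**

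***Index Terms*—Distributed control, constrained consensus, switched systems, dwell time, Sarymsakov matrices.**

## I. Introduction

Many distributed algorithms ask each agent to average the states of its neighbors over a network that changes with time. Their analysis usually assumes that every agent gives a positive weight to its own state. Without these self-loops, two networks that each lead to a consensus can fail to do so when they are used in turn (see [1] for a recent example). One remedy is to keep a suitable aperiodic subgraph present at all times [2]. Another is to switch slowly.

This letter examines the second remedy for the projected consensus algorithm of Nedić *et al.* [3], in which $m$ agents seek a common point of $m$ closed convex sets. The analyses in [3] and [4] require a self-loop at every vertex. Takahashi and Kawashima [5] showed that a time-invariant graph only needs to be primitive, that is, strongly connected and aperiodic. They also observed that switching is harmless if each topology lasts as long as its exponent, which can be $(m-1)^2+1$ [6], and they asked for a milder condition.

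Some improvement can be drawn from matrix theory. Let $A$ be a primitive stochastic matrix of order $m$. Akelbek and Kirkland [7] proved that $A^t$ is scrambling for $t\ge\lceil((m-1)^2+1)/2\rceil$. Shen *et al.* [8], settling a conjecture of Brualdi and Liu [9], proved that $A^t$ is fully indecomposable for $t\ge\lfloor m^2/4\rfloor+1$. Either property puts $A^t$ in the Sarymsakov class, a standard tool for proving consensus under switching [10], [11]. To our knowledge, $\lfloor m^2/4\rfloor+1$ is the best general dwell time that follows from earlier work, even without constraints.

Our purpose is to find how far the condition in [5] can be relaxed, for primitive graphs whose nonzero weights are bounded away from zero. For $m\ge7$, we prove that $A^t$ is a Sarymsakov matrix whenever $t>m^2/8$, and that this bound is sharp for every such $m$. It follows that a dwell time of $\lfloor m^2/8\rfloor+1$ suffices. For undirected graphs, whose exponent can be $2m-2$ [12], we show that $2\lfloor m/3\rfloor$ suffices when $m\ge3$. The Lyapunov function is the one used in [5], and the idea of following sets around a shortest cycle comes from [8], [9], [13]. The new step is an exact count for two sets whose images must stay apart.

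We then construct networks that alternate between two isomorphic graphs and never reach a constrained consensus. They show that the directed bound cannot be lowered by more than two, and cannot be lowered at all if $m\equiv1\pmod4$. They also show that the undirected bound is exact.

## II. Projected Consensus Algorithm With Switching Topology

Let $V=\{1,\dots,m\}$ be the set of agents. Let $X_1,\dots,X_m\subseteq\mathbb R^n$ be closed convex sets, and assume throughout that $X=\cap_{i=1}^mX_i$ is nonempty. Starting from $\boldsymbol x^i(0)\in X_i$, the algorithm is

$$\boldsymbol x^i(k+1)=P_{X_i}[\boldsymbol w^i(k)],\qquad \boldsymbol w^i(k)=\sum_{j=1}^m a^i_j(k)\,\boldsymbol x^j(k), \tag{1}$$

where $P_{X_i}$ is the Euclidean projection and $a^i_j(k)\ge0$. A *constrained consensus* is reached if all states converge to one point of $X$.

The communication graph $G(k)$ has an edge $i\to j$ when $a^i_j(k)>0$. This orientation is opposite to that of [5], which does not affect primitivity. A graph is *undirected* if $i\to j$ implies $j\to i$. Self-loops are allowed in both cases.

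For a graph $G$ and $S\subseteq V$, let $N^t(S)$ be the set of endpoints of walks of length $t$ that start in $S$, and let $N=N^1$. If $G$ is primitive, then $N^t(S)=V$ for all nonempty $S$ and all large $t$. The first such $t$ is the exponent $\exp(G)$.

*Assumption 1:* There is $\eta>0$ such that the following hold for all $i$, $j$ and $k$.

1) $\sum_{j=1}^m a^i_j(k)=1$.
2) Either $a^i_j(k)=0$ or $a^i_j(k)\ge\eta$.
3) $G(k)$ is primitive.

A topology $G$ *lasts at least $\tau$ steps* if every maximal interval on which $G(k)=G$ contains at least $\tau$ time steps. The weights may vary within such an interval. The network *has dwell time $\tau$* if every topology lasts at least $\tau$ steps.

The observation of Takahashi and Kawashima can be stated as follows. We have made the second condition of Assumption 1 explicit; it is automatic when finitely many weight matrices are used.

*Theorem 1 (See [5, Sec. III]):* Under Assumption 1, a constrained consensus is reached if every topology $G$ lasts at least $\exp(G)$ steps.

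Let $\tau(m)$ be the least dwell time that guarantees a constrained consensus for all dimensions, constraint sets, initial states and weights satisfying Assumption 1. Define $\tau_{\rm u}(m)$ in the same way with all graphs undirected. Theorem 1 gives $\tau(m)\le(m-1)^2+1$ and $\tau_{\rm u}(m)\le2m-2$. We improve these bounds in Section III and give lower bounds in Section IV.

## III. Convergence Analysis

Call an integer $t\ge1$ *admissible* for a primitive graph if the following hold for all nonempty $S,T\subseteq V$.

- **(A1)** If $N^t(S)\cap N^t(T)=\emptyset$, then $|N^t(S)|+|N^t(T)|>|S|+|T|$.
- **(A2)** If $\cup_{u=0}^tN^u(S)\ne V$, then $|N^t(S)|>|S|$.

For a stochastic matrix $A$ with this graph, (A1) says exactly that $A^t$ is a Sarymsakov matrix [10], [11]. Condition (A2) prevents a constraint from being ignored. It is vacuous for $t\ge m-1$, and both conditions are vacuous for $t\ge\exp(G)$.

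*Lemma 1:* Suppose that Assumption 1 holds and that each topology $G$ lasts at least $\sigma(G)$ steps, where every $t\ge\sigma(G)$ is admissible for $G$. Then a constrained consensus is reached. If $X_i=\mathbb R^n$ for all $i$, condition (A2) is not needed.

*Proof:* For $\boldsymbol x\in X$, put $f_{\boldsymbol x}(k)=\max_i\|\boldsymbol x^i(k)-\boldsymbol x\|$. With $\boldsymbol w=\boldsymbol w^i(k)$, the projection inequality and the variance identity give

$$\|\boldsymbol x^i(k+1)-\boldsymbol x\|^2+\|\boldsymbol x^i(k+1)-\boldsymbol w\|^2+\sum_j a^i_j(k)\|\boldsymbol x^j(k)-\boldsymbol w\|^2\le f_{\boldsymbol x}(k)^2 .$$

As in [5, Lemmas 3 and 4], it follows that $f_{\boldsymbol x}(k)$ is nonincreasing, with a limit $f^*_{\boldsymbol x}$, and that

$$\|\boldsymbol x^i(k+1)-\boldsymbol x\|=f_{\boldsymbol x}(k)\ \text{ and }\ a^i_j(k)>0\quad\Longrightarrow\quad\boldsymbol x^j(k)=\boldsymbol x^i(k+1). \tag{2}$$

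Cut the time axis into blocks, each having a constant graph $G$ and a length between $\sigma(G)$ and $2\sigma(G)-1$. A window of $m$ consecutive blocks has finitely many possible patterns of graphs and lengths, and the states are bounded. Hence there are windows with a common pattern and starting times tending to infinity, along which all states and weights converge.

The limit is a finite trajectory $\boldsymbol y^i(k)\in X_i$, $0\le k\le L$, of (1). It has the same graphs as these windows because $\eta>0$. Moreover, $\max_i\|\boldsymbol y^i(k)-\boldsymbol x\|=f^*_{\boldsymbol x}$ for all $k$ and all $\boldsymbol x\in X$.

Put $D_i(L)=\{i\}$ and $D_i(k)=N(D_i(k+1))$, where $N$ refers to the graph of step $k$ of the window. Then $\cup_kD_i(k)=V$, since otherwise (A2), applied to each block, would give $|D_i(0)|>m$. Also $D_i(0)\cap D_{i'}(0)\ne\emptyset$ for all $i,i'$. Otherwise the two sets would be disjoint at every $k$, and (A1) would make their total size exceed $m$.

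Take $\boldsymbol x\in X$ and an agent $i$ with $\|\boldsymbol y^i(L)-\boldsymbol x\|=f^*_{\boldsymbol x}$, and put $\boldsymbol p=\boldsymbol y^i(L)$. By (2) and backward induction, $\boldsymbol y^j(k)=\boldsymbol p$ for all $j\in D_i(k)$. Thus $\boldsymbol p\in X$, and this is the only use of (A2).

Now take $i'$ with $\|\boldsymbol y^{i'}(L)-\boldsymbol p\|=f^*_{\boldsymbol p}$. In the same way, $\boldsymbol y^j(0)=\boldsymbol y^{i'}(L)$ for all $j\in D_{i'}(0)$. Since $D_{i'}(0)$ meets $D_i(0)$, we get $\boldsymbol y^{i'}(L)=\boldsymbol p$. Therefore $f^*_{\boldsymbol p}=0$. ■

The remaining task is combinatorial. We start from a standard growth property.

*Lemma 2:* Let $G$ be primitive, $p\ge1$ and $\emptyset\ne Y\subseteq N^p(Y)$. If $u,\beta\ge0$ and $N^{u+\beta p}(Y)\ne V$, then $|N^{u+\beta p}(Y)|\ge|N^u(Y)|+\beta$.

*Proof:* The sets $N^u(Y),N^{u+p}(Y),\dots$ form an increasing chain. If two consecutive terms are equal, the chain is constant from there on, and its value is $V$ by primitivity. ■

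We next prove (A1) for $t>m^2/8$ by contradiction. **From here through the proof of Theorem 2, suppose that $G$ is primitive, $m\ge7$, $t>m^2/8$, and the sets $S_1,S_2$ violate (A1).** Then $t\ge m$, and neither $N^t(S_1)$ nor $N^t(S_2)$ equals $V$.

Let $C$ be a shortest cycle and $s$ its length. It has no chord, so aperiodicity gives $s<m$. Identify $C$ with the integers modulo $s$, with edges $c\to c+1$. Intervals below are intervals of integers, read modulo $s$ when they are subsets of $C$. Write

$$t=(K-1)s+r=Ks-b,\qquad 1\le r\le s,\qquad b=s-r .$$

Then $K\ge2$. Let $d(v)\le m-s$ be the length of a shortest walk from $v$ to $C$. A vertex is *near* if $d(v)\le r$. A set is *near* if it contains a near vertex, and *far* otherwise. For $S\in\{S_1,S_2\}$, define

$$\begin{aligned}
W_S&=S\cap C,\qquad P_S=N^r(S)\cap C\supseteq W_S+r,\\
U_S&=\{v\notin C \mid v\in N^{\beta s}(S)\text{ for some }\beta\ge0\text{ with }\beta s+d(v)\le t\},\\
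e_S&=|N^t(S)|-|W_S|+|U_S\setminus S| .
\end{aligned}$$

Since $t\ge m$, the set $U_S$ contains $(S\cup N^s(S))\setminus C$. In particular, $e_S=|N^t(S)|-|S|+|U_S|$.

If $v\in U_S$ and a shortest walk from $v$ enters $C$ at $c$, then $c+t-d(v)\in N^t(S)$. This vertex does not depend on $\beta$ or $S$, so $U_{S_1}$ and $U_{S_2}$ are disjoint. Let $\omega$ be the number of vertices outside $C\cup U_{S_1}\cup U_{S_2}$. Then

$$e_{S_1}+e_{S_2}+\omega\le m-s\le2K-1. \tag{3}$$

The first inequality is the failure of (A1). The second follows from $Ks\ge t>m^2/8\ge K(m-2K)$.

For a far set $S$, fix a shortest walk $v_d\to\dots\to v_1\to v_0$ from $S$ to $C$, so that $d(v_u)=u$. Let $\delta\in[r+1,r+s]$ be congruent to $d$ modulo $s$, and put

$$Q_S=\{v_{d-\beta s}\mid\beta\ge1,\ d-\beta s>r\}.$$

Then $d=\delta+|Q_S|s$ and $Q_S\subseteq U_S\setminus S$. Every $v\in S\cup Q_S$ has $d(v)\ge\delta>r$.

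*Lemma 3:* If $S$ is near, then

$$e_S\ge K-2+|N^s(P_S)\setminus P_S|+(|P_S|-|W_S|)+|U_S\setminus S| . \tag{4}$$

If $S$ is far, then

$$e_S\ge K-2+|N^{r+s-\delta}(v_0)|+|U_S\setminus(S\cup Q_S)| . \tag{5}$$

In both cases $e_S\ge K-1$.

*Proof:* If $S$ is near, then $\emptyset\ne P_S\subseteq N^s(P_S)$ and $N^{(K-1)s}(P_S)\subseteq N^t(S)$. Lemma 2 gives $|N^t(S)|\ge|N^s(P_S)|+K-2$, which is (4). It also gives $|N^s(P_S)\setminus P_S|\ge1$.

If $S$ is far, then $t-d=(r+s-\delta)+(K-2-|Q_S|)s$. The last coefficient is nonnegative because $t\ge d$ and $0\le r+s-\delta<s$. Lemma 2 with $Y=\{v_0\}$ gives $|N^t(S)|\ge|N^{r+s-\delta}(v_0)|+K-2-|Q_S|$, which is (5). ■

Call $S$ *tight* if $e_S=K-1$. By (3), at least one of $S_1,S_2$ is tight. If $S$ is near and tight, then

$$U_S\subseteq S,\qquad P_S=W_S+r\ne\emptyset,\qquad |N^t(S)|=|W_S|+K-1,\qquad N^r(W_S)=W_S+r. \tag{6}$$

The first three statements come from (4). The last follows from the third and Lemma 2 with $Y=W_S$.

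If $S$ is far and tight, then

$$U_S\subseteq S\cup Q_S,\qquad |N^{r+s-\delta}(v_0)|=1,\qquad r<\delta\le s. \tag{7}$$

The first two statements come from (5). If $\delta>s$, then $v_{\delta-s}$ would be a near vertex of $U_S$, contrary to the first.

In either case $r<s$, since $N^s(W_S)=W_S\neq\emptyset$ would contradict primitivity. Hence $b\ge1$ and $s\ge2$. This allows us to find a walk that leaves $C$ and returns to it with a delay.

*Lemma 4:* After a rotation of the labels of $C$, there are integers $1\le g\le\ell$ and an infinite walk $z_0\to z_1\to\cdots$ such that

$$z_0=0\in C,\qquad z_u\notin C\ \ (1\le u\le\ell),\qquad z_u=u-g\in C\ \ (u>\ell).$$

Moreover, the following hold.

1) $z_u\in N^s(u)$ for each vertex $u\in[1,s]$ of $C$.
2) If $Y\subseteq C$, $0\le\rho<s$ and $N^\rho(Y)=Y+\rho$, then $Y\subseteq[1,s-\rho]$.

*Proof:* By primitivity, some closed walk through a vertex of $C$ has a length not divisible by $s$. Cut it at its visits to $C$. For a piece from $c$ to $c+\kappa$, where $\kappa\in[1,s]$, having $\ell$ interior vertices, put $g=\ell+1-\kappa\le\ell$. Some piece has $g\ne0$. Completing this piece along $C$ gives a closed walk of positive length $s+g$, so $g>0$ by the minimality of $s$. Label its first vertex $0$ and continue it around $C$ forever.

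The first statement holds because $u$ reaches $0$ in $s-u$ steps. If the second fails, take the largest $u\in[0,\rho-1]$ with $-u\in Y$. Then $z_{\rho-u}\in N^\rho(Y)=Y+\rho\subseteq C$. Hence $\rho-u>\ell$ and $-(u+g)\in Y$. Since $u<u+g\le u+\ell<\rho$, this contradicts the choice of $u$. ■

The next two lemmas rule out near tight sets.

*Lemma 5:* Let $S$ be near and tight. Then $W_S\subseteq[1,b]$, and the least element $h$ of $W_S$ exceeds $\ell$. Also, $z_u\notin U_S$ whenever $1\le u\le\ell$ and $u+r>\ell$.

*Proof:* The inclusion follows from (6) and Lemma 4. We claim that

$$z_{u+r}\notin W_S+r\qquad(1\le u\le h). \tag{8}$$

Otherwise $u+r>\ell\ge g$, and $u-g$ represents an element of $W_S$. But $-r<u-g<h$, and $W_S\subseteq[h,s-r]$ contains no such residue.

Suppose that $h\le\ell$. Then $z_h\in N^s(W_S)\setminus C\subseteq U_S\subseteq S$. The set $Y=W_S\cup\{z_h\}\subseteq S$ satisfies $Y\subseteq N^s(Y)$, and $|N^r(Y)|\ge|W_S|+1$ by (8). Lemma 2 gives $|N^t(S)|\ge|W_S|+K$, contrary to (6). Thus $h>\ell$.

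Finally, let $1\le u\le\ell$ and $u+r>\ell$. If $z_u\in U_S\subseteq S$, then $z_{u+r}\in P_S=W_S+r$, contrary to (8). ■

*Lemma 6:* Both inequalities in (3) are equalities, $b<K$, $b<r$, and every tight set is far.

*Proof:* If only one set is tight, then $e_{S_1}+e_{S_2}\ge2K-1$. If both are tight, the near vertex $z_\ell$ lies in neither $U_{S_1}$ nor $U_{S_2}$, by Lemma 5 and (7), so $\omega\ge1$. In both cases equality holds throughout (3).

Since $m=s+2K-1$, the inequality $8t>m^2$ becomes

$$8(K-b)>(2K+1-s)^2 . \tag{9}$$

Thus $b<K$. If $s\le2b$, the right-hand side would be at least $(2(K-b)+1)^2\ge8(K-b)$. Hence $s>2b$, that is, $b<r$.

Suppose that $S$ is near and tight. By Lemma 5, $\ell<h\le b<r$. Subtract $g$ repeatedly from $h$ until the result $u$ is at most $\ell$. Then $u\ge1$ because $g\le\ell$. Repeated use of the first statement of Lemma 4 gives $z_u\in N^{\beta s}(S)$ with

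$$\beta=(h-u)/g+1\le h\le K-1.$$

Since $d(z_u)\le\ell<r$, we obtain $z_u\in U_S$. As $u+r>\ell$, this contradicts Lemma 5. ■

Only far tight sets remain, and excluding them yields the main combinatorial result.

*Theorem 2:* Let $A$ be a primitive stochastic matrix of order $m\ge7$. Then $A^t$ is a Sarymsakov matrix for every integer $t>m^2/8$.

*Proof:* Suppose that (A1) fails. By Lemma 6, one of the two sets, say $S$, is far and tight, and the other set $T$ satisfies $e_T+\omega=K$. The symbols $v_u$, $d$ and $\delta$ refer to $S$.

We have $r>b\ge1$. If $r=2$, then $b=1$ and $s=3$, so (9) forces $K=2$ and $m=6$. Hence $r\ge3$. Then $4\le\delta\le m-s=2K-1$, so $K\ge3$.

By (7) and Lemma 4, the vertex $v_0$ has a label $h\in[1,\delta-r]$, and in particular $h\le b$. Put $\theta=h+s-\delta\in[1,b]$. Walking from $v_d$ to $v_0$ and then around $C$ shows that $\theta+t\in N^t(S)$. We show that $\theta+t\in N^t(T)$ as well, which is a contradiction.

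By (7), none of $v_1,\dots,v_{\delta-1}$ lies in $U_S$. Let $\varepsilon$ be the number of these vertices outside $T$. Then $|U_T\setminus T|+\omega\ge\varepsilon$. If $T$ were far, the near vertices $v_1,\dots,v_r$ would lie outside $T\cup Q_T$, and (5) would give $e_T+\omega\ge K-1+r>K$. So $T$ is near, and (4) gives

$$|N^s(P_T)\setminus P_T|+(|P_T|-|W_T|)+\varepsilon\le2, \tag{10}$$

where the first term is at least one.

If $1\le u\le r$ and $v_u\in T$, then $h+r-u\in P_T$. Thus $P_T$ contains all but at most $\varepsilon$ elements of $[h,h+r-1]\subseteq[1,s-1]$. There are two cases.

1) *Let $\varepsilon=1$.* Then $|W_T|=|P_T|\ge r-1\ge b$, and
$$|N^t(T)|-|W_T|=K-\omega-|U_T\setminus T|\le K-1.$$
Lemma 2 gives $N^r(W_T)=W_T+r$, so $W_T\subseteq[1,b]$ by Lemma 4. Therefore $W_T=[1,b]$. This set contains $\theta$, so $\theta+t\in N^t(T)$.

2) *Let $\varepsilon=0$.* Then $h,h+1,h+2\in P_T$. If $\ell\ge h+2$, the vertices $z_h,z_{h+1},z_{h+2}$ lie in $N^s(P_T)\setminus P_T$. They are distinct because $s\ge3$, and this violates (10). Hence
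$$g\le\ell\le h+1\le b+1\le r<\delta,$$
so $v_{\delta-g}\in T$. This vertex reaches $0$ in $u=(\delta-g)+(s-h)<2s$ steps. Since $K\ge3$, we have $t-u>r\ge\ell$. Therefore $N^t(T)$ contains $z_{t-u}=t-u-g$, which equals $\theta+t$ modulo $s$. ■

Undirected graphs need a much shorter argument.

*Lemma 7:* Let $G$ be primitive and undirected. Then (A1) and (A2) hold for every even $t\ge2$. For $t=2K-1$, failure of (A1) implies $m\ge4K-1$, and failure of (A2) implies $m\ge3K$.

*Proof:* Every set $Y$ satisfies $Y\subseteq N^2(Y)$, so Lemma 2 applies with $p=2$. This settles even $t$. For $t=2K-1$, it gives $|N^t(S)|\ge K$ whenever $S\neq\emptyset$ and $N^t(S)\ne V$.

If (A2) fails, then $|S|\ge K$, and there is a vertex at each distance $1,\dots,t+1$ from $S$. Thus $m\ge3K$.

If (A1) fails, then $|S|+|T|\ge2K$. The sets $E=N^{t-1}(S)$ and $F=N^{t-1}(T)$ are disjoint, and $|E|+|F|\ge4K-2$ by Lemma 2. The set $N^2(E)$ strictly contains $E$. It misses $F$, because $G$ is undirected and $N(E)\cap N(F)=\emptyset$. Thus $m\ge4K-1$. ■

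Combining these results gives the convergence theorem.

*Theorem 3:* Under Assumption 1, algorithm (1) reaches a constrained consensus in each of the following cases.

1) $m\ge7$, and each topology $G$ lasts at least $\min\{\exp(G),\lfloor m^2/8\rfloor+1\}$ steps.
2) $m\ge3$, all graphs are undirected, and the network has dwell time $2\lfloor m/3\rfloor$.
3) $m\ge3$, all graphs are undirected, $X_i=\mathbb R^n$ for all $i$, and the network has dwell time $2\lfloor(m+1)/4\rfloor$.

*Proof:* We apply Lemma 1. In the first case, every $t\ge\exp(G)$ is admissible. So is every $t>m^2/8$, by Theorem 2 and the inequality $t\ge m$.

The other cases follow from Lemma 7. If $2K-1\ge2\lfloor m/3\rfloor$, then $m<3K\le4K-1$. If $2K-1\ge2\lfloor(m+1)/4\rfloor$, then $m<4K-1$. ■

## IV. Application to Networks Alternating Between Two Graphs

We now construct networks that fail just below the dwell times in the first two cases of Theorem 3. In every example $n=1$, and each agent gives equal weights to its neighbors.

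For coprime integers $s\ge2$ and $g\ge1$, let $H(s,g)$ be the path $0\to1\to\dots\to s+g-1$ together with edges from its last vertex to $0$ and to $g$. It is strongly connected and its cycles have lengths $s+g$ and $s$, so it is primitive and has no self-loop. The case $g=1$ is Wielandt's graph [6].

*Lemma 8:* Let $a$ be a vertex of $H(s,g)$ and let $K\ge1$. If $a+t=(K-1)s+y$ with $Kg\le y<s+g$, then

$$N^t(a)\subseteq R(y):=\{y,\ y-g,\ \dots,\ y-(K-1)g\}.$$

*Proof:* Suppose that a walk of length $t$ from $a$ leaves the last vertex $q$ times, and goes to $0$ on $\beta\le q$ of these occasions. It ends at $y+(K-1-q)s-\beta g$.

If $q\le K-2$, this number is at least $s+2g$, which is impossible. If $q\ge K$, it is less than $g-\beta g$, so $\beta=0$ and the endpoint is less than $g$. This is also impossible, because the last departure then led to $g$. Hence $q=K-1$, and the endpoint lies in $R(y)$. ■

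We enlarge $H(s,g)$ by replacing some vertices with several copies, joining two vertices whenever their originals are joined. Walks of positive length lift to any choice of copies, so the new graph is again primitive and has no self-loop. Graphs of a similar kind underlie the quadratic lower bounds for a single set; compare [8], [9]. Here two sets must stay apart and must each return to their original size.

*Theorem 4:* Let $m\ge7$, and let $c_m=1,0,2,1$ for $m\equiv0,1,2,3\pmod4$, respectively. Then

$$\lfloor m^2/8\rfloor+1-c_m\le\tau(m)\le\lfloor m^2/8\rfloor+1 .$$

The lower bound holds even without constraints, for periodic switching between two isomorphic graphs without self-loops.

*Proof:* The upper bound is in Theorem 3. Put $K=\lfloor m/4\rfloor$, and choose the parameters and a vertex $v$ as follows.

1) If $m$ is odd, let $g=2$, $s=m-2K$, $v=1$ and $t=Ks$. Put $S'=R(s)$ and $T'=R(s+1)$. Their elements have opposite parities and are at least $2$.

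2) If $m$ is even, let $g=1$, $s=m-2K+1$, $v=(s+1)/2\ge K+1$ and $t=Ks-v$. Put $S'=R(v-1)\subseteq[1,v-1]$ and $T'=R(s)\subseteq[v+1,s]$.

For $m=4K,\ 4K+1,\ 4K+2,\ 4K+3$, the values of $t$ are

$$2K^2-1,\qquad 2K^2+K,\qquad 2K^2+2K-2,\qquad 2K^2+3K,$$

so $t=\lfloor m^2/8\rfloor-c_m$.

In $H(s,g)$, replace $0$ with a set $S$ of $K$ copies and $v$ with a set $T$ of $K$ copies. The resulting graph $G$ has $s+g+2K-2=m$ vertices. The sets $S,T,S',T'$ are pairwise disjoint and have $K$ elements each. Lemma 8 gives $N^t(S)\subseteq S'$ and $N^t(T)\subseteq T'$.

Let $G'$ be the image of $G$ under a permutation that exchanges $S$ with $S'$ and $T$ with $T'$. In $G'$ we have $N^t(S')\subseteq S$ and $N^t(T')\subseteq T$. Use $G$ and $G'$ alternately for $t$ steps each, with $X_i=\mathbb R$ for all $i$.

Start with state $0$ on $S'$ and state $1$ on $T'$. At time $t$ the states are $0$ on $S$ and $1$ on $T$. At time $2t$ they are again $0$ on $S'$ and $1$ on $T'$, and this repeats forever. No consensus is reached, so $\tau(m)\ge t+1$. ■

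For example, let $m=9$. In $H(5,2)$ we have $N^{10}(0)=\{3,5\}$ and $N^{10}(1)=\{4,6\}$. Doubling the vertices $0$ and $1$ gives a failure with dwell time $10$. Hence $\tau(9)=11$, whereas Theorem 1 gives the bound $65$ and the result of [8] leads to $21$.

The same family shows that Theorem 2 is sharp in every residue class.

*Theorem 5:* For each $m\ge7$, there is a primitive stochastic matrix $A$ of order $m$ such that $A^{\lfloor m^2/8\rfloor}$ is not a Sarymsakov matrix.

*Proof:* Let $K=\lfloor(m+1)/4\rfloor$, $s=m-2K+1\ge2K$ and $t=K(s-1)$. Since $|m-4K|\le2$,

$$t=\frac{m^2-(m-4K)^2}{8}=\lfloor m^2/8\rfloor.$$

In $H(s,1)$, replace $0$ with a set $S$ of $2K-1$ copies, and let $T=\{K\}$. The graph has $m$ vertices. By Lemma 8, $N^t(S)\subseteq[s-2K+1,s-K]$ and $N^t(T)\subseteq[s-K+1,s]$. These sets are disjoint and have at most $2K=|S|+|T|$ elements in total, so (A1) fails. ■

The last example fails for a different reason: a value is passed back and forth without ever meeting the constraint that it violates.

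*Theorem 6:* $\tau_{\rm u}(m)=2\lfloor m/3\rfloor$ for every $m\ge3$.

*Proof:* The upper bound is in Theorem 3. Put $K=\lfloor m/3\rfloor$, $t=2K-1$ and $q=m-K>t$. Let $G$ be the undirected path $1,2,\dots,q$, with a self-loop at $q$ and a set $S$ of $K$ further vertices joined to $1$. This graph is primitive. Walks of length at most $t$ from $S$ avoid $q$, and $N^t(S)=S':=\{1,3,\dots,t\}$ has $K$ elements.

Let $G'$ be obtained by exchanging $S$ with $S'$ and fixing the other vertices. Use $G$ and $G'$ alternately for $t$ steps each. Take $X_q=\{x\in\mathbb R\mid x\ge1\}$ and $X_i=\mathbb R$ for $i\ne q$, and start with state $0$ on $S'$.

The states on $S$ at time $t$ are computed from those on $S'$ by unconstrained agents only, so they equal $0$. Likewise, the states on $S'$ equal $0$ at time $2t$, and so on. Since $0\notin X$, no constrained consensus is reached. Thus $\tau_{\rm u}(m)\ge2K$. ■

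For $m\ge12$ we have $\lfloor(m+1)/4\rfloor<\lfloor m/3\rfloor$. By the third case of Theorem 3, the network in the last proof then reaches a consensus from every initial state once the constraint is removed. A single constrained agent can therefore raise the dwell time that undirected networks require.

## V. Conclusion

We have studied how far the switching condition of Takahashi and Kawashima [5] can be relaxed for primitive graphs with nonzero weights bounded away from zero. For $m\ge7$, the worst-case requirement $(m-1)^2+1$ can be replaced by $\lfloor m^2/8\rfloor+1$, and this is optimal when $m\equiv1\pmod4$. For undirected graphs with $m\ge3$, the requirement $2m-2$ can be replaced by the optimal value $2\lfloor m/3\rfloor$. The underlying bound on Sarymsakov powers is exact for every $m\ge7$. We have not determined $\tau(m)$ exactly in the other three residue classes, where our bounds differ by one or two steps.
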